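# Sharp miss-detection probabilities for the Kendall detector of homogeneous image regions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The noise estimation method of Sutour, Deledalle and Aujol declares a block homogeneous when Kendall's τ, computed on $n$ pairs of neighboring pixels, is small. They bound its probability of miss detection by $O(1/n)$ for one signal, a step in Gaussian noise. We study this probability for general blocks of independent pixels. An exponential upper bound holds whatever the pixel distributions. For low-contrast blocks in which ties are not overwhelming, we give a two-sided, non-asymptotic formula, uniform over signals and noise models. At vanishing contrast, the resulting exponent is minimax among all detectors, over blocks that are constant on the pairs and have continuous, stochastically ordered noise. At fixed contrast, we obtain the exact error exponent when the noise has positive densities on a common interval and the joint histogram of the clean pairs converges. For the Gaussian step with signal to noise ratio $\delta$, this exponent is $9\delta^4/(32\pi^2)+O(\delta^6)$ as $\delta\to0$, and only $\log(\delta^2/2e)+o(1)$ as $\delta\to\infty$.

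**Key words.** Non-parametric detection, Kendall's τ, signal-dependent noise, error exponent, minimax test

## 1. Introduction

The noise level function of an image can be read from its flat regions, provided that these can be found before the noise is known. Sutour, Deledalle and Aujol [15] find them by testing the rank correlation between neighboring pixels, and their detector has since been used for Cauchy noise [8]. They ask for two properties, whatever the noise: a prescribed asymptotic rate of false alarms, and a vanishing probability of miss detection. The first follows from classical results of Kendall. They prove the second, at rate $O(1/n)$, for a step with two equal halves in additive Gaussian noise [15, Theorem 3.13]. We know of no later improvement of this theorem.

A first group of related results concerns U-statistics. Asymptotic normality for non-identically distributed data goes back to Hoeffding [6] and was extended by Han and Qian [5]. It controls absolute errors, so it does not give the size of a small probability. Relative errors of Cramér type are available for identically distributed samples, see [13] and its references, and for statistics of a uniform random permutation [9]. These results concern one-sided tails. A miss detection is instead the event that a statistic of heterogeneous data, with a random normalization, falls in a narrow window that may be far from its mean.

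A second group concerns the efficiency of rank tests. Local optimality is treated in [4], and exponents of the error of the second kind, called Hodges–Lehmann indices, in [11]. For tests of independence, that theory assumes identically distributed pairs. Rank scans [1] address regions of known geometry, which the present detector does not assume.

Our main contribution is to replace the bound of [15] by matching upper and lower estimates for general signals and noise. Section 2 fixes the notations. Section 3 gives the non-asymptotic formula for low-contrast blocks, its consequences for images, and a minimax result. Section 4 gives the exact exponent at fixed contrast for noise with positive densities, and evaluates it for the Gaussian step at both ends of the range. Section 5 discusses the limits of the results. The proofs are in the appendices. They use Hoeffding's decomposition, Cramér's change of measure, and a Sanov theorem of Dawson and Gärtner [2].

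## 2. Context and notations

A block provides $n\ge4$ disjoint pairs of pixels $(X_i,Y_i)$. We assume throughout that these $2n$ variables are **independent**, and we denote their distribution functions by $F_i$ and $G_i$. Let

$$S=\sum_{i<j}\operatorname{sign}(X_i-X_j)\operatorname{sign}(Y_i-Y_j).$$

Let $A_r(X)$ be the proportion of $r$-element sets of indices on which $X$ is not constant. The tie-corrected score of [15, Proposition 3.6] is $z=S/\sqrt v$, and its denominator can be rewritten as

$$v=\frac{n(n-1)}2A_2(X)A_2(Y)+\frac{n(n-1)(n-2)}9A_3(X)A_3(Y).\tag{2.1}$$

If $v=0$, then $S=0$ and we set $z=0$. For a fixed threshold $\alpha>0$, we study

$$P_{\rm miss}=\mathbb P(|z|<\alpha).$$

For two distributions, let $\theta(F,G)=\mathbb E\operatorname{sign}(U-U')$, with $U\sim F$ and $U'\sim G$ independent, and let

$$d(F,G)=\frac12\int\big(|F-G|(x)+|F-G|(x-)\big)\,d(F+G)(x).$$

The function $s_F(x)=F(x)+F(x-)-1$ satisfies $\int s_F\,dF=0$ and $\theta(F,G)=\int s_G\,dF=-\int s_F\,dG$. Hence $\theta(F,G)=\frac12\int(s_G-s_F)\,d(F+G)$. It follows that $|\theta|\le d$, with equality when $F$ and $G$ are stochastically ordered.

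Write $\theta_{ij}=\theta(F_i,F_j)$ and $d_{ij}=d(F_i,F_j)$, and use primes for the same quantities built on the $G_i$. A block is summarized by three numbers:

$$\bar\tau=\frac{\sum_{i\ne j}\theta_{ij}\theta'_{ij}}{n(n-1)},\qquad D=\frac{\sum_{i\ne j}(d_{ij}^2+d_{ij}'^2)}{2n(n-1)},\qquad \kappa=\sqrt{\mathbb EA_3(X)\,\mathbb EA_3(Y)}.$$

The first is the mean of $2S/(n(n-1))$. The second measures the contrast, and $|\bar\tau|\le D$. The third accounts for ties and equals $1$ for continuous noise.

Finally, $\varphi$ and $\Phi$ are the standard normal density and distribution function, and

$$\Psi_\alpha(m)=\Phi(\alpha-m)-\Phi(-\alpha-m).$$

**Example 2.1 (Ordered noise).** *Let $F_g$ be the law of a pixel of clean intensity $g$. The model is ordered if $F_g$ increases stochastically with $g$. This covers additive noise of any law, Poisson noise, positive multiplicative noise and Poisson–Gaussian noise, possibly clipped or quantized. If moreover the two pixels of each pair have the same intensity, then $D=\bar\tau$.*

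**Example 2.2 (Gaussian step).** *In [15, Definition 3.9], $n$ is even, and $F_i=G_i$ is $\mathcal N(0,\sigma^2)$ for $i\le n/2$ and $\mathcal N(a,\sigma^2)$ otherwise. With $\delta=a/\sigma>0$,*

$$\kappa=1,\qquad D=\bar\tau=\frac n{2(n-1)}\big(2\Phi(\delta/\sqrt2)-1\big)^2.$$

## 3. Detection of inhomogeneous areas

### 3.1. Probability of miss detection for a general block

We begin with the main estimate.

**Theorem 3.1.**

*(i) For every block,*

$$P_{\rm miss}\le\exp\Big(-\frac n8\big(|\bar\tau|-\alpha/\sqrt n\big)_+^2\Big).$$

*(ii) For every $\kappa_0>0$ there are $c,C>0$, depending only on $\alpha$ and $\kappa_0$, with the following property. If $\kappa\ge\kappa_0$ and $\varepsilon:=D+\frac{\log n}{\sqrt n}\le c$, then*

$$\left|\log\frac{P_{\rm miss}}{\Psi_\alpha(m)}\right|\le C(1+m^2)\,\varepsilon,\qquad\text{where}\quad m=\frac{3\sqrt n\,|\bar\tau|}{2\kappa}.\tag{3.1}$$

The proof is in Appendix A. Part (i) is a direct application of McDiarmid's inequality, and the substance lies in part (ii). It requires no moment, density or ordering of the noise, and no regularity of the signal.

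Formula (3.1) covers several regimes at once. For a homogeneous block, it bounds the error on the false alarm rate by $C\log n/\sqrt n$. For bounded $m$, it gives the power curve. When $m\to\infty$ and $\varepsilon\to0$, it gives $\log P_{\rm miss}\sim-m^2/2$, and it remains informative when $m$ is of order $\sqrt n$. For the Gaussian step, it gives $P_{\rm miss}\sim\Psi_\alpha(m)$ whenever $\delta=o(n^{-1/6})$.

**Corollary 3.2.** *Consider a sequence of blocks with $n\to\infty$ and $\kappa\ge\kappa_0$, such that $D\to0$ or $D=O(|\bar\tau|)$. Then $P_{\rm miss}\to0$ if and only if $\sqrt n\,|\bar\tau|\to\infty$.*

Sufficiency is part (i). If $\sqrt n|\bar\tau|$ is bounded along a subsequence, then $D\to0$ along it, and part (ii) keeps $P_{\rm miss}$ away from zero.

### 3.2. Application to images

Let $\mathcal G$ be a compact interval, and let $b^0:[0,1]^2\to\mathcal G$ be continuous almost everywhere and not almost everywhere constant. We sample $b^0$ on a regular square grid of $N\to\infty$ pixels. The pairs consist of adjacent pixels and cover all but $o(N)$ of them.

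**Corollary 3.3.**

*(i) Suppose that the laws $(F_g)_{g\in\mathcal G}$ are ordered and distinct, and that $g\mapsto F_g$ is continuous for the uniform norm. Then*

$$\bar\tau\to\tau_\infty:=\iint\theta(F_{b^0(s)},F_{b^0(t)})^2\,ds\,dt>0,\qquad P_{\rm miss}\le e^{-n\tau_\infty^2/8+o(n)}.$$

*(ii) Suppose that the clean block is $a_nb^0$ with $0<a_n\to0$, and that the noise is additive with density $f\in L^2$. Put $\chi=12\|f\|_2^4\operatorname{Var}(b^0)$, the variance being taken over $[0,1]^2$.*

- *If $n^{1/4}a_n\to t<\infty$, then $P_{\rm miss}\to\Psi_\alpha(\chi t^2)$.*
- *If $n^{1/4}a_n\to\infty$, then $\log P_{\rm miss}\sim-\chi^2na_n^4/2$.*

The proof is in Appendix B. Part (i) applies, for instance, to Poisson noise, to gamma noise on positive intensities, and to any continuous additive noise. Part (ii) shows that the detection threshold is exactly of order $n^{-1/4}$.

### 3.3. Comparison with other detectors

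The constant in (3.1) is the best possible when the spatial arrangement of the intensities is unknown. Let $\mathcal C_n(t)$ be the class of blocks with $\bar\tau\ge t$ whose laws $F_i=G_i$ are continuous and pairwise stochastically ordered.

**Theorem 3.4.** *Let $0<t_n\to0$ with $nt_n^2\to\infty$. The Kendall detector satisfies*

$$\sup_{\mathcal C_n(t_n)}P_{\rm miss}=\exp\big(-(\tfrac98+o(1))\,nt_n^2\big).$$

*Conversely, take any sequence of detectors, based on ranks or not, whose false alarm probability for i.i.d. uniform pixels on $[0,1]$ has upper limit smaller than $1$. Its worst probability of miss detection over $\mathcal C_n(t_n)$ is at least $\exp(-(\frac98+o(1))nt_n^2)$.*

The proof is in Appendix C. The least favorable blocks imitate the Farlie–Gumbel–Morgenstern dependence. They are analogous to the common-factor alternatives used for locally optimal rank tests in [4].

### 3.4. Several directions

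In practice, four pairings are tested, and their overall level is calibrated by simulation [15, Section 3.3]. The bound of Theorem 3.1(i) for any one pairing applies to the combined detector. At low contrast, the tests also decouple.

**Proposition 3.5.** *Take a fixed number $K$ of pairings of a block of $N\to\infty$ independent pixels, with no unordered pair in common. Suppose that each has a number of pairs of order $N$, and satisfies $D\to0$ and $\kappa\ge\kappa_0$. Then, with $z_k$ and $m_k$ attached to the $k$-th pairing,*

$$\mathbb P\Big(\max_k|z_k|<\alpha\Big)-\prod_{k=1}^K\Psi_\alpha(m_k)\to0.$$

The proof is in Appendix D. In particular, for a fixed non-degenerate noise law, a homogeneous block is accepted with limiting probability $(1-P_{\rm FA})^K$, where $P_{\rm FA}=1-\Psi_\alpha(0)$.

## 4. Exact error exponent

### 4.1. General signals

We now keep the contrast fixed, without assuming that it is small. We make two assumptions.

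- **(A1)** The map $g\mapsto F_g$ is weakly continuous on a compact interval $\mathcal G$. Every $F_g$ has a density that is positive on a common open interval $\mathcal O$ and zero outside it.
- **(A2)** The clean intensities of the $n$ pairs lie in $\mathcal G^2$, and their empirical distribution converges weakly to some $\Pi$.

Assumption (A1) covers Gaussian, Cauchy, gamma and Poisson–Gaussian noise, but not pure Poisson noise. Assumption (A2) holds for the images of Section 3.2.

For $u\in\mathcal G^2$, let $P_u=F_{u_1}\otimes F_{u_2}$, and put $\bar P=\int P_u\,\Pi(du)$. For a probability measure $\nu$ on $\mathbb R^2$, define

$$\tau(\nu)=\iint\operatorname{sign}(x-x')\operatorname{sign}(y-y')\,\nu(dx,dy)\,\nu(dx',dy'),$$

$$\mathcal L(\nu)=\sup_{f\in C_b(\mathbb R^2)}\Big\{\int f\,d\nu-\int\Big(\log\int e^f\,dP_u\Big)\Pi(du)\Big\}.$$

**Theorem 4.1.** *Under (A1) and (A2), for every $\alpha>0$,*

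$$\lim_{n\to\infty}-\frac1n\log P_{\rm miss}=I:=\min\{\mathcal L(\nu):\tau(\nu)=0\}<\infty.$$

*Moreover, $I>0$ if and only if $\tau(\bar P)\neq0$. If $\tau(\bar P)>0$, then $\mathbb P(S\le0)$ has the same exponent $I$.*

The proof is in Appendix E.

### 4.2. The step signal

We return to the setting of [15, Theorem 3.13].

**Theorem 4.2.** *For the Gaussian step and every fixed $\delta>0$, one has $P_{\rm miss}=e^{-nI(\delta)+o(n)}$ with $0<I(\delta)<\infty$. Furthermore,*

$$I(\delta)=\frac{9\delta^4}{32\pi^2}+O(\delta^6)\quad(\delta\to0),\qquad I(\delta)=\log\frac{\delta^2}{2e}+o(1)\quad(\delta\to\infty).$$

The proof is in Appendix F. One might expect an exponent of order $\delta^2$ for a high step, since this is the cost of erasing it. There is a much cheaper way to fool the detector. The two sequences can be almost oppositely ranked inside each half, and a proportion of about $2/\delta^2$ of outliers then cancels the remaining correlation.

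The next proposition shows that two equal halves form a borderline case.

**Proposition 4.3.** *Let the noise be additive $\mathcal N(0,1)$, and let the signal be constant on the pairs. Suppose that it takes $q\ge2$ values $\delta g_1<\dots<\delta g_q$ in limiting proportions $p_l>0$, with the $g_l$ and $p_l$ fixed. Put $\rho=\sum_lp_l^2$.*

- *If $\rho>1/2$, then $I\le\log\frac8{2\rho-1}$ for all $\delta>0$.*
- *If $\rho<1/2$, then $I\asymp\delta^2$ as $\delta\to\infty$.*

The proof is also in Appendix F. In particular, the exponent of an off-center step stays bounded, however high the step is.

## 5. Discussion and conclusion

The $O(1/n)$ bound of [15] has been replaced by an exponential bound for all blocks of independent pixels. It is complemented by a uniform two-sided formula at low contrast, and by the exact exponent under (A1) and (A2).

Some limits should be kept in mind. We use independence, which is stronger than the absence of correlation. Theorem 3.4 is a worst-case statement over arrangements of the intensities, and a test designed for a single edge can do better on that edge. For discrete noise at high contrast, we only have the upper bound. Finally, for intermediate $\delta$, the exponent $I(\delta)$ is given by a variational problem that we have not solved in closed form.

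## Appendix A. Proof of Theorem 3.1

We use McDiarmid's inequality [10]: if changing one of $n$ independent arguments changes $f$ by at most $b$, then each tail of $f-\mathbb Ef$ at distance $t$ has probability at most $\exp(-2t^2/(nb^2))$.

*Proof of (i).* By (2.1), $v\le n(n-1)(2n+5)/18$. For $n\ge4$, a miss detection therefore implies $|2S/(n(n-1))|\le\alpha/\sqrt n$. Changing one pair changes this ratio by at most $4/n$, and its mean is $\bar\tau$. McDiarmid's inequality gives the bound. ∎

**Preliminary results.** Write $s_j=s_{F_j}$ and $s'_j=s_{G_j}$. Hoeffding's decomposition is

$$S-\mathbb ES=\sum_i\ell_i+\sum_{i<j}r_{ij},\qquad \ell_i=\sum_{j\ne i}\big(s_j(X_i)s'_j(Y_i)-\theta_{ij}\theta'_{ij}\big).$$

Here $|\ell_i|\le2n$ and $|r_{ij}|\le4$. Each $r_{ij}$ is *degenerate*: it depends only on pairs $i$ and $j$, and it has conditional mean zero given either of them.

**Lemma A.1.** $\sum_i\operatorname{Var}\ell_i=n^3\big(\kappa^2/9+O(D+1/n)\big)$, *with an absolute constant.*

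*Proof.* Put $c_{ijl}=\int s_js_l\,dF_i$, and define $c'_{ijl}$ likewise. By independence,

$$\operatorname{Var}\ell_i=\sum_{j,l\ne i}\big(c_{ijl}c'_{ijl}-\theta_{ij}\theta'_{ij}\theta_{il}\theta'_{il}\big).$$

After summation over $i$, the products of $\theta$'s contribute $O(n^3D)$, and the terms with $j=l$ contribute $O(n^2)$. It remains to average $c_{ijl}c'_{ijl}$ over distinct triples.

For three real numbers, the sum of $\operatorname{sign}(x_1-x_2)\operatorname{sign}(x_1-x_3)$ over the three cyclic orders equals $1$, unless the numbers are all equal, in which case it is $0$. So the average of $c_{ijl}$ over distinct triples is $\mathbb EA_3(X)/3$. Applied to three copies of $X_i$, the same identity gives $c_{iii}=(1-\sum_xp_i(x)^3)/3$, where $p_i(x)=\mathbb P(X_i=x)$.

Since $|p^3-q^3|\le\frac32|p-q|(p+q)$ on $[0,1]$, we get $|c_{iii}-c_{kkk}|\le d_{ik}$. Also,

$$|c_{ijl}-c_{iii}|\le\int\big(|s_j-s_i|+|s_l-s_i|\big)\,dF_i\le2d_{ij}+2d_{il}.$$

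Thus $c_{ijl}$ has variance $O(D)$ over a uniform distinct triple, and so does $c'_{ijl}$. By the Cauchy–Schwarz inequality, the average of their product is $\kappa^2/9+O(D)$. ∎

**Lemma A.2.** *If the terms of $R=\sum_{i<j}r_{ij}$ are degenerate and bounded by $B$, then $\mathbb E\exp(|R|/(2eBn))\le2$.*

*Proof.* For martingale differences $M_j$ and $p\ge2$, one has $\|\sum M_j\|_p^2\le(p-1)\sum\|M_j\|_p^2$ [12, Theorem 2.1]. Apply this to $M_j=\sum_{i<j}r_{ij}$, and again inside each $M_j$ conditionally on pair $j$. We obtain $\|R\|_p\le pBn$ for all integers $p\ge1$. Expand the exponential and use $p!\ge(p/e)^p$. ∎

*Proof of (ii).* Constants depend only on $\alpha$ and $\kappa_0$, and $\varepsilon$ is taken small enough. Note that $1+m\le C\varepsilon\sqrt n$.

Put $W=3S/(\kappa n^{3/2})$, and change its sign if necessary so that $\mu=\mathbb EW=m(1-1/n)$. Then $W=\mu+L+R$, where:

- $L$ is a sum of $n$ independent centered terms bounded by $C/\sqrt n$, and $\operatorname{Var}L=1+O(\varepsilon)$ by Lemma A.1;
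- $R$ is a sum of degenerate terms bounded by $B=Cn^{-3/2}$.

We first prove that, uniformly for $\beta\in[\alpha/2,2\alpha]$,

$$\log\mathbb P(|W|<\beta)=\log\Psi_\beta(m)+O((1+m^2)\varepsilon).\tag{A.1}$$

*Step 1: change of measure.* For $-2\beta\le\lambda\le2m$, let $\mathcal K(\lambda)=\log\mathbb Ee^{-\lambda L}$ and $dQ=e^{-\lambda L-\mathcal K(\lambda)}d\mathbb P$. The pairs remain independent under $Q$. The law of each is multiplied by a density $1+O(|\lambda|/\sqrt n)=1+O(\varepsilon)$. Hence $\mathcal K''=\operatorname{Var}_QL=1+O(\varepsilon)$, and by integration

$$\mathbb E_QL=-\lambda(1+O(\varepsilon)),\qquad \lambda\mathcal K'(\lambda)-\mathcal K(\lambda)=\tfrac12\lambda^2(1+O(\varepsilon)).$$

Consider one term of $R$. By degeneracy, its $Q$-conditional mean given one pair is $O(B|\lambda|/\sqrt n)$, and its $Q$-mean is $O(B\lambda^2/n)$. Therefore $\mathbb E_QR=O(\lambda^2/\sqrt n)=O(|\lambda|\varepsilon)$, and $\mathbb E_QW=\mu-\lambda(1+O(\varepsilon))$.

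By continuity we can fix $\lambda\in[-2\beta,2m]$ such that $\mathbb E_QW=\beta$. Then

$$\beta+\lambda=m+O((1+m)\varepsilon),\qquad \Lambda:=1+|\lambda|\le C(1+m).\tag{A.2}$$

With $V=L-\mathbb E_QL$ and $T=R-\mathbb E_QR$, we have

$$\mathbb P(|W|<\beta)=e^{-\lambda^2(1+O(\varepsilon))/2}\,E,\qquad E=\mathbb E_Q\big[e^{\lambda V}\mathbf 1_{\{-2\beta<V+T<0\}}\big].\tag{A.3}$$

*Step 2: the two components.* The Berry–Esseen theorem gives

$$\sup_x|Q(V\le x)-\Phi(x)|\le C\varepsilon.\tag{A.4}$$

Decompose $T$ under $Q$. Its linear part has $n$ independent centered terms bounded by $C|\lambda|/n$, and its degenerate terms are bounded by $4B$. Hoeffding's lemma, Lemma A.2 and the Cauchy–Schwarz inequality give

$$\mathbb E_Qe^{u|T|}\le Ce^{Cu^2\lambda^2/n}\qquad(0\le u\le c\sqrt n).$$

Take $u=c\sqrt n/\Lambda$, and then $u=2|\lambda|$. Recall that $\Lambda\le C\varepsilon\sqrt n$ and $\varepsilon\sqrt n\ge\log n$. For a large enough constant $A$ and $t=A\Lambda\varepsilon$, we obtain

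$$\mathbb E_QT^2\le C\varepsilon^2,\qquad Q(|T|>t)\le n^{-4},\qquad\mathbb E_Qe^{2|\lambda T|}\le Ce^{C\Lambda^2\varepsilon^2}.\tag{A.5}$$

*Step 3: evaluation of $E$.* For $|y|\le\beta/2$, let

$$J(y)=\int_{-2\beta-y}^ye^{\lambda x}\varphi(x)\,dx.$$

Since $\lambda\ge-2\beta$, we have $J(y)\asymp e^{\lambda y}/\Lambda$ and $0\le J'(y)\le Ce^{\lambda y}$. We claim that

$$|\log(E/J(0))|\le C\Lambda^2\varepsilon.\tag{A.6}$$

On the event in (A.3), $\lambda V\le C+|\lambda T|$. Fix a small constant $c_1>0$ and distinguish two cases.

Suppose that $\Lambda\varepsilon>c_1$. By (A.5), $E\le Ce^{C\Lambda^2\varepsilon^2}$. By (A.4) and (A.5), the event $\{-3\beta/2<V<-\beta/2,\ |T|<\beta/2\}$ has $Q$-probability at least $c$, so $E\ge ce^{-C\Lambda}$. Since $\Lambda\le\Lambda^2\varepsilon/c_1$, (A.6) follows.

Suppose that $\Lambda\varepsilon\le c_1$, so that $t\le\beta/2$. The function $e^{\lambda x}\mathbf 1_{(-2\beta-y,\,y)}(x)$ has supremum and total variation at most $Ce^{\lambda y}$. By (A.4), its $Q$-mean at $x=V$ is $J(y)+O(\varepsilon e^{\lambda y})$. On $\{|T|\le t\}$, the event in (A.3) lies between the windows for $V$ given by $y=-t$ and $y=t$. By (A.5) and the Cauchy–Schwarz inequality, the event $\{|T|>t\}$ contributes at most $Cn^{-2}$ to $E$. It contributes at most $Ce^{-\lambda t}n^{-4}$ to the mean over the smaller window. Hence

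$$J(-t)(1-C\Lambda\varepsilon)\le E\le J(t)(1+C\Lambda\varepsilon).$$

As $|(\log J)'|\le C\Lambda$ and $\Lambda t=A\Lambda^2\varepsilon$, (A.6) follows again.

Now $e^{-\lambda^2/2}J(0)=\Psi_\beta(\beta+\lambda)$. Writing $\Psi_\beta(y)=\beta\int_{-1}^1\varphi(\beta u-y)\,du$, we see that

$$|\partial_y\log\Psi_\beta(y)|+|\partial_\beta\log\Psi_\beta(y)|\le C(1+|y|).\tag{A.7}$$

Together with (A.2), (A.3) and (A.6), this proves (A.1).

*Step 4: the random denominator.* Put $\zeta=3\sqrt v/(\kappa n^{3/2})$, so that $|z|=|W|/\zeta$ when $v>0$. By (2.1),

$$\zeta^2=A_3(X)A_3(Y)/\kappa^2+O(1/n).$$

Changing one value changes $A_3$ by at most $3/n$. For a large constant $A'$, McDiarmid's inequality gives

$$\mathbb P(|\zeta-1|>A'\varepsilon)\le4e^{-cA'^2n\varepsilon^2}.$$

We have $n\varepsilon^2\ge c(m^2+\log^2n)$, while (A.1) gives $\mathbb P(|W|<\beta)\ge e^{-C(1+m^2)}$. So for $A'$ large enough, the exceptional probability is at most $n^{-1}\mathbb P(|W|<\beta)$.

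Outside the exceptional event, $\{|z|<\alpha\}$ lies between the two events $\{|W|<\alpha(1\pm A'\varepsilon)\}$. Apply (A.1) to both, and then (A.7). ∎

## Appendix B. Proof of Corollary 3.3

The empirical law of the positions of the pairs tends to the law of $(U,U)$, with $U$ uniform on $[0,1]^2$. Since $b^0$ is continuous almost everywhere, the empirical law of the clean pairs tends to that of $(b^0(U),b^0(U))$.

*Proof of (i).* We have $|\theta(F,G)-\theta(F,\tilde G)|\le2\|G-\tilde G\|_\infty$, and $\theta$ is antisymmetric. So $\theta(F_g,F_{g'})$ is continuous on $\mathcal G^2$, and $\bar\tau\to\tau_\infty$.

As the laws are ordered and distinct, $\tau_\infty>0$ will follow if $d(F,G)>0$ whenever $F\ne G$. Suppose that $F(x)\ne G(x)$, and let $x^*$ be the largest point of the support of $F+G$ in $(-\infty,x]$. Then $F(x^*)\neq G(x^*)$. Either $x^*$ is an atom of $F+G$, or $F-G$ is continuous at $x^*$ and so is nonzero on a neighborhood of positive mass. In both cases $d>0$. Theorem 3.1(i) concludes. ∎

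*Proof of (ii).* The difference of two independent noise values has an even continuous density, equal to $\|f\|_2^2$ at zero. Thus $\theta(F_g,F_{g'})=2\|f\|_2^2(g-g')(1+o(1))$ as $g-g'\to0$. It follows that

$$D=O(a_n^2),\qquad\bar\tau\sim8\|f\|_2^4\operatorname{Var}(b^0)\,a_n^2,\qquad m\sim\chi\sqrt n\,a_n^2.$$

Apply Theorem 3.1(ii), using $\log\Psi_\alpha(m)\sim-m^2/2$ as $m\to\infty$. ∎

## Appendix C. Proof of Theorem 3.4

*Upper bound.* In $\mathcal C_n(t_n)$ we have $D=\bar\tau$ and $\kappa=1$. If $\bar\tau\ge4t_n$, Theorem 3.1(i) gives $P_{\rm miss}\le e^{-(2+o(1))nt_n^2}$. If $t_n\le\bar\tau\le4t_n$, Theorem 3.1(ii) gives $\log P_{\rm miss}=-(\frac98+o(1))n\bar\tau^2$, uniformly.

*Lower bound.* Let $u(x)=2x-1$ and $h^2=9t_n/(2(1-n^{-1/2}))$. For signs $\eta\in\{\pm1\}^n$, give $X_i$ and $Y_i$ the density $1+\eta_ihu$ on $[0,1]$. These laws are ordered, and direct integration gives $\theta_{ij}=(\eta_i-\eta_j)h/3$. Hence

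$$\bar\tau=\frac{2h^2}9\cdot\frac{n^2-(\sum_i\eta_i)^2}{n(n-1)}.$$

The block therefore belongs to $\mathcal C_n(t_n)$ whenever $|\sum\eta_i|\le n^{3/4}$.

Let $P$ be the joint law of signs and data when the signs are independent and uniform. Under $P$, each pair has density $1+h^2u(x)u(y)$. Let $Q$ make the data i.i.d. uniform, while keeping the conditional law of the signs given the data. By symmetry, the signs are still independent and uniform under $Q$. Moreover,

$$\log\frac{dQ}{dP}=-\sum_i\log\big(1+h^2u(X_i)u(Y_i)\big).$$

Under $Q$, this sum has mean $n(h^4/18+O(h^6))\sim\frac98nt_n^2$ and variance $O(nt_n^2)$.

Fix $\gamma>0$, and consider the event on which the detector accepts, $|\sum\eta_i|\le n^{3/4}$, and $\log(dQ/dP)\le(\frac98+\gamma)nt_n^2$. By Chebyshev's inequality and the assumption on false alarms, its $Q$-probability is at least some $c>0$ for large $n$. Its $P$-probability is then at least $c\,e^{-(9/8+\gamma)nt_n^2}$. So some block of the class is missed with at least this probability. Let $\gamma\to0$.

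This lower bound applies in particular to the Kendall detector, which proves the equality. ∎

## Appendix D. Proof of Proposition 3.5

We argue along subsequences. If some $m_k\to\infty$, both terms vanish by Theorem 3.1(i). Otherwise we may assume that all the $m_k$ converge. By Lemma A.2 and Step 4 of Appendix A, $\pm z_k=m_k+L_k+o_{\mathbb P}(1)$, with $\operatorname{Var}L_k\to1$.

The summands of the $L_k$ are $O(N^{-1/2})$. Each depends on two pixels, and each pixel enters at most $K$ summands. Two summands from different pairings share at most one pixel, so their covariance is that of their conditional means given this pixel. Now

$$\mathbb E[\ell_i\mid X_i]=\sum_{j\ne i}(s_j(X_i)-\theta_{ij})\theta'_{ij},$$

and similarly for $Y_i$. For $k\ne k'$, with the $\theta$'s and $D$ of pairing $k$, we get

$$|\operatorname{Cov}(L_k,L_{k'})|\le CN^{-2}\sum_{i\ne j}(|\theta_{ij}|+|\theta'_{ij}|)\le C\sqrt D\to0.$$

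A centered sum of $O(N)$ terms bounded by $O(N^{-1/2})$, with a dependency graph of bounded degree and a positive limiting variance, is asymptotically normal [7, Theorem 2]. Applied to linear combinations, this gives $(L_1,\dots,L_K)\to\mathcal N(0,\mathrm{Id})$ in law, and the result follows. ∎

## Appendix E. Proof of Theorem 4.1

*Large deviations.* We use [2, Theorem 3.5]. It states that if $u\mapsto P_u$ is weakly continuous and the empirical law of the parameters tends to $\Pi$, then the empirical measure $\nu_n$ of the independent observations satisfies a large deviation principle in the weak topology. The speed is $n$, and the good rate function is $\mathcal L$.

The function $\mathcal L$ is convex. Jensen's inequality and the variational formula for relative entropy give $\mathcal L(\bar P)=0$ and $\mathcal L(\nu)\ge\mathrm{KL}(\nu\|\bar P)$. So $\mathcal L$ vanishes only at $\bar P$, and every $\nu$ of finite rate has a density carried by $\mathcal O^2$.

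The functional $\tau$ is weakly continuous at each such $\nu$, because the discontinuities of its kernel form a $\nu\otimes\nu$-null set. Continuity at the points of finite rate suffices for the contraction principle [3, Theorem 4.2.1 and the remarks after it]. Thus $\tau(\nu_n)=2S/n^2$ satisfies a large deviation principle with good rate function $\min\{\mathcal L(\nu):\tau(\nu)=t\}$.

A miss detection forces $|\tau(\nu_n)|\le\alpha/\sqrt n$. By lower semicontinuity, $\limsup\frac1n\log P_{\rm miss}\le-I$.

*Finiteness.* For a nonempty open set $O\subset\mathcal O^2$, put $\nu_O=\int P_u(\cdot\mid O)\,\Pi(du)$. The map $u\mapsto P_u(O)$ is positive and lower semicontinuous on a compact set. By Jensen's inequality,

$$\mathcal L(\nu_O)\le-\log\min_uP_u(O)<\infty.$$

Cut $\mathcal O^2$ into four quadrants. The equal mixture of the measures $\nu_O$ on two opposite quadrants has $\tau\le0$ for one diagonal, and $\tau\ge0$ for the other. Some convex combination of the two mixtures has $\tau=0$, so $I<\infty$. The minimum is attained, and hence $I=0$ exactly when $\tau(\bar P)=0$.

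*Both signs of $S$.* Let $\nu$ be a minimizer, and choose $a<b$ in $\mathcal O$ with $\nu((a,b)^2)\ge3/4$. For $O=\{x>b,\ y<a\}\cap\mathcal O^2$ and $0<\gamma<1/2$,

$$\tau((1-\gamma)\nu+\gamma\nu_O)\le-\gamma(1-\gamma)+\gamma^2<0.$$

Use the large deviation lower bound and the convexity of $\mathcal L$, and let $\gamma\to0$. This gives $\mathbb P(S<0)\ge e^{-nI-o(n)}$. The corner $\{x>b,\ y>b\}$ gives the same bound for $\mathbb P(S>0)$.

*The narrow window.* Take two independent copies of the block, and pass from the first to the second by replacing one pair at a time. Each of the $n+1$ blocks obtained has the original law, and each replacement changes $S$ by at most $2(n-1)$. If the path starts at $S\le0$ and ends at $S\ge0$, it visits $\{|S|\le n-1\}$. Therefore

$$\mathbb P(S\le0)\,\mathbb P(S\ge0)\le(n+1)\,\mathbb P(|S|\le n-1)\le(n+1)P_{\rm miss}.\tag{E.1}$$

The last inequality holds for large $n$, since there are no ties and $v\sim n^3/9$. One factor on the left is at least $1/2$, and the other is at least $e^{-nI-o(n)}$. This proves the lower bound on $P_{\rm miss}$.

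If $\tau(\bar P)>0$, then $\mathbb P(S\ge0)\to1$. In that case (E.1) also gives $\mathbb P(S\le0)\le e^{-nI+o(n)}$. ∎

## Appendix F. Proofs of Theorem 4.2 and Proposition 4.3

Take $\sigma=1$. For the step, $\tau(\bar P)=\frac12(2\Phi(\delta/\sqrt2)-1)^2>0$. By Theorem 4.1, $I(\delta)$ exists, is positive and finite, and is the exponent of $\mathbb P(S\le0)$.

*Small $\delta$.* Divide (3.1) by $n$ and let $n\to\infty$. This gives $I=\frac98\tau(\bar P)^2+O(\tau(\bar P)^3)$. Since $\tau(\bar P)=\delta^2/(2\pi)+O(\delta^4)$, the first expansion follows.

**Preliminary results for large $\delta$.** Put $k=n/2$. Let $N_{\rm in}$ count the concordant pairs of indices lying in the same half. Let $N_{\rm out}$ count the discordant pairs with one index in each half. Then

$$S=k+2(N_{\rm in}-N_{\rm out}).\tag{F.1}$$

The data form four i.i.d. samples, namely $X$ and $Y$ on each half. The count $N_{\rm in}$ depends only on the ranks within these samples, so it is independent of their order statistics. By the classical encoding of inversions, it is distributed as a sum of $n$ independent variables, two of which are uniform on $\{0,\dots,j-1\}$ for each $j\le k$.

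**Lemma F.1.** *For $M\ge0$, $\mathbb P(N_{\rm in}\le M)\le(2e^2(M+n)/n^2)^n$. Moreover, as $u\to0$,*

$$\limsup_{n\to\infty}-\frac1n\log\mathbb P(N_{\rm in}\le un^2)\le\log\frac1{2e^2u}+O(\sqrt u).$$

*Proof.* At most $(M+n)^n/n!$ vectors of $n$ nonnegative integers have sum at most $M$. Each has probability at most $(k!)^{-2}$. The bound $j!\ge(j/e)^j$ gives the first claim.

For the second, the product formula for the Laplace transform gives

$$\frac1n\log\mathbb Ee^{-\beta N_{\rm in}/k}\to\psi(\beta)=\int_0^1\log\frac{1-e^{-\beta x}}{\beta x}\,dx.$$

This is the free energy of the Mallows model [14]. It is finite and differentiable on $\mathbb R$. By the Gärtner–Ellis theorem [3, Theorem 2.3.6], the exponent for $0<u<1/8$ equals $\sup_{\beta\ge0}(-2u\beta-\psi(\beta))$.

The function $-\psi$ is increasing, and $-\psi(\beta)\le\log\beta-1+\pi^2/(6\beta)$. The values $\beta\ge u^{-1/2}$ give at most $\log\frac1{2e^2u}+O(\sqrt u)$. The other values give at most $\frac12\log\frac1u+O(1)$, which is smaller for small $u$. ∎

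Let $N(t)$ be the number of the $2n$ noise values exceeding $t$ in modulus. Each does so with probability at most $2e^{-t^2/2}$. When $t^2/2>\delta$, Chernoff's bound with parameter $t^2/2-\delta$ gives

$$\mathbb P(N(t)\ge xn)\le\exp\big(-n[x(t^2/2-\delta)-4e^{-\delta}]\big).\tag{F.2}$$

*Lower bound on $I(\delta)$.* Fix $0<\gamma<1/2$, and put $N_1=N((1-\gamma)\delta)$ and $N_2=N(\gamma\delta)$. These counts are functions of the order statistics, so they are independent of $N_{\rm in}$.

A discordant pair across the step requires two noise values, of the same sequence and from different halves, that differ by more than $\delta$. Either one of them exceeds $(1-\gamma)\delta$ in modulus, or both exceed $\gamma\delta$. By (F.1),

$$S\le0\ \Longrightarrow\ N_{\rm in}\le N_{\rm out}\le kN_1+N_2^2.$$

By (F.2), the event $N_2\ge\delta^{-3/2}n$ has probability at most $e^{-n\gamma^2\sqrt\delta/4}$ for large $\delta$. This is negligible compared with the bound we are proving.

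Outside this event, consider each possible value $N_1=xn$. Put $u=x/2+2\delta^{-3}$ and $b=(1-\gamma)^2\delta^2-2\delta$. For $\delta$ large and $n\ge\delta^3$, independence, (F.2) and Lemma F.1 bound the corresponding probability by

$$\exp\Big(-n\Big[bu+\log\frac1{2e^2u}-\frac3\delta\Big]\Big)\le\exp\Big(-n\Big[\log\frac b{2e}-\frac3\delta\Big]\Big).$$

The last step minimizes the bracket, at $u=1/b$. There are only $2n+1$ values of $N_1$. Hence

$$\liminf_{\delta\to\infty}\Big(I(\delta)-\log\frac{\delta^2}{2e}\Big)\ge2\log(1-\gamma),$$

and we let $\gamma\to0$.

*Upper bound on $I(\delta)$.* Fix $0<\gamma<1/4$. Put $u=\delta^{-2}$, $x=2u/(1-4\gamma)$ and $r=\lceil xn\rceil$. Take $\delta$ so large that $x<\gamma$ and $4\Phi(-\sqrt\delta)<\gamma$. Consider three events.

1. For all $i\le r$, $X_i>\delta+\sqrt\delta$ and $Y_i<-\sqrt\delta$.
2. Among the indices $i>r$, at most $un^2$ pairs lying in the same half are concordant.
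3. At most $\gamma n$ indices $i>r$ carry a noise value exceeding $\sqrt\delta$ in modulus.

They are independent, because the second depends on the ranks and the third on the order statistics of the remaining samples. The first has probability $\exp(-r\delta^2(1+o(1))/2)$, where the $o(1)$ refers to $\delta\to\infty$. The second has probability at least $\mathbb P(N_{\rm in}\le un^2)$. The probability of the third tends to $1$ as $n\to\infty$.

On their intersection, the pairs of indices larger than $r$ contribute to $S$ at most

$$2un^2-\binom{k-r}2-\binom k2+k(k-r)\le2un^2+k-\frac{r^2}2.$$

The pairs among the first $r$ indices contribute at most $r^2/2$. Each index $i\le r$ is discordant with all but at most $\gamma n$ of the indices $j>r$. Altogether,

$$S\le2un^2+k-r(n-r-2\gamma n).$$

This is negative for large $n$, because $x(1-x-2\gamma)>2u$. By Lemma F.1,

$$I(\delta)\le\frac1{1-4\gamma}+\log\frac{\delta^2}{2e^2}+o(1)\qquad(\delta\to\infty).$$

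Letting $\gamma\to0$ completes the proof of Theorem 4.2. ∎

*Proof of Proposition 4.3.* Here too $\tau(\bar P)>0$, so $I$ is the exponent of $\mathbb P(S\le0)$. Define $N_{\rm in}$ and $N_{\rm out}$ with the $q$ levels in place of the two halves. Then

$$S=(1-2\rho)n^2/2+2(N_{\rm in}-N_{\rm out})+o(n^2).$$

If $\rho>1/2$, put $c=(2\rho-1)/8$. For large $n$, the event $N_{\rm in}\le cn^2$ implies $S<0$. Each of the $n$ uniform summands of $N_{\rm in}$ is at most $cn$ with probability at least $c$. So $\mathbb P(S\le0)\ge c^n$, which is the first claim.

If $\rho<1/2$, then $S\le0$ forces $N_{\rm out}\ge(1-2\rho)n^2/5$ for large $n$. Each pair counted by $N_{\rm out}$ involves a noise value exceeding $t=\frac\delta2\min_l(g_{l+1}-g_l)$ in modulus, and each noise value enters at most $n$ pairs. Thus $N(t)\ge(1-2\rho)n/5$, and (F.2) gives $I\ge c\delta^2$ for large $\delta$.

In the other direction, $\nu=\mathcal N(0,\mathrm{Id})$ satisfies $\tau(\nu)=0$, so

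$$I\le\mathcal L(\nu)\le\int\mathrm{KL}(\nu\|P_u)\,\Pi(du)=\delta^2\sum_lp_lg_l^2.\qquad∎$$
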